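\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\e}{{\rm e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Optimal Clearance of Large Random Unicycle Fleets in Synchronization and Balancing around Closed Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far apart the members of a large fleet of unit-speed unicycles with saturated turn rates can stay while they form up around a simple closed curve without leaving a tube about it. The $N$ initial poses are independent, with a common bounded density supported sufficiently close to the curve in position and heading. The saturation limit need only equal the largest curvature of the curve. We prove that, with probability tending to one, the best clearance of the whole fleet is exactly that of its worst pair flying alone in the plane. This clearance has order $N^{-4/3}$ and an explicit Weibull limit law. For a required clearance $\rho\gg N^{-4/3}$, the least number of agents that must be withdrawn is asymptotic to $\Lambda N^2\rho^{3/2}$, with an explicit constant $\Lambda$. This holds for synchronization on nearby translates of the curve when $\rho\le N^{-2/3-\nu}$, for any fixed $\nu>0$, and for equally spaced balancing on the curve when $\rho\le c/N$. Neither exponent can be improved. The motions are open-loop plans, obtained by refining the path of each agent on successively shorter time scales.
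\end{abstract}

\section{Introduction}

Vehicles that patrol a boundary together are subject to three kinds of constraints. They must stay in their workspace, respect their actuator limits, and keep away from one another. The last requirement is especially demanding for fixed-wing aircraft and other constant-speed vehicles, which cannot wait for traffic to pass. A basic question is how much separation a large fleet of such vehicles can maintain on its way into formation.

Phase patterns around convex loops were stabilized in \cite{paley}, and bounds on the trajectories were imposed for circles in \cite{jain}. Hegde and Jain \cite{hegde} treated polar curves that need not be convex, with the agents confined to a tube and the turn rates saturated at any level not below the curvature of the curve. They left collision avoidance open and expected it to demand more control effort.

Existing guarantees of collision avoidance mostly rest on a fallback that is always available. The completeness theorem for prioritized planning in \cite{cap} lets a robot wait at its start. The routing bounds in \cite{demaine,sharma} also concern robots that can stop. The roundabout policy \cite{pallottino} reserves a whole turning disc for each vehicle, so the number of vehicles in a given workspace stays bounded however small they are. The barrier functions of \cite{squires} use an evasive maneuver fixed in advance. Recent designs for curvature-limited fleets include path selection \cite{feurgard} and cooperative vector fields \cite{xiao}. On the probabilistic side, the gas model \cite{alexander} counts the conflicts of aircraft that do not maneuver, and \cite{karaman} studies a single vehicle among random static obstacles.

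These works do not determine the best clearance that a crowded constant-speed fleet can achieve. The gas model gives a baseline. Two random agents that ignore each other come within distance $\rho$ with probability of order $\rho$. Conflicts therefore appear in a fleet of $N$ agents at $\rho\approx N^{-2}$, and involve a typical agent at $\rho\approx N^{-1}$. We show that optimal steering moves these thresholds to $N^{-4/3}$ and $N^{-2/3+o(1)}$.

\emph{Contributions:} We use the vehicle model, the tube and the saturation limit of \cite{hegde}, with independent random initial poses and $N\to\infty$. With probability tending to one, the optimal clearance equals the smallest two-agent optimum. Thus the tube, the formation and the other $N-2$ agents cost nothing. We compute the limit law of this clearance. For larger clearances, we find the asymptotically least number of agents that must be withdrawn. For synchronization, this includes a dense regime in which an agent that ignored the others would meet an unbounded number of conflicts. The results describe what steering can achieve. They do not provide a distributed feedback law.

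Several ideas are borrowed. Planning one agent at a time is due to \cite{erdmann}. Refining a random schedule on shorter and shorter time windows comes from packet routing \cite{lmr}. The fact that a vehicle can deviate by about $t^2$ in time $t$ also underlies the exponent $2/3$ in the Dubins traveling salesperson problem \cite{savla}. The agreement of a global threshold with its simplest local obstruction has a well-known analogue for random geometric graphs \cite{penrose}.

\emph{Paper Structure:} Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:steer} studies the steering of one agent and the encounter of two. Section~\ref{sec:design} constructs the motion of the fleet, and Section~\ref{sec:bounds} deduces the main theorem. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} lists what remains open.

\section{System Description and Main Result}\label{sec:model}

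\subsection{Preliminaries}
We identify the plane with $\mathbb C$ and write $\langle z_1,z_2\rangle=\Re(\bar z_1z_2)$. The area of a planar set $A$ is $|A|$. A \emph{pose} is a pair $\xi=(r,\theta)\in\mathbb C\times\mathbb S^1$. Paths have Lipschitz headings, and bounds on curvature refer to its absolute value. Define the rectangles
\[
Q(\theta;d_1,d_2)=\{(x+iy)\e^{i\theta}: |x|\le d_1,\ |y|\le d_2\},\qquad B(\theta,H)=Q(\theta;H^3,H^2).
\]
They satisfy
\begin{equation}\label{eq:tilt}
B(\theta',H)\subset 2B(\theta,H)\qquad\text{if }|\theta-\theta'|\le H\le1 .
\end{equation}
Suppose that a path $z$ on $[t_0,t_0+H]$ has initial heading $\theta$, turn rate at most $1$, and speed in $[1-H^2,1]$. Integration gives
\begin{equation}\label{eq:straight}
z(t)-z(t_0)-(t-t_0)\e^{i\theta}\in 2B(\theta,H).
\end{equation}
At unit speed, the left side has modulus at most $(t-t_0)^2/2$, and its component along $\e^{i\theta}$ has modulus at most $(t-t_0)^3/6$.

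Let $Y_1,Y_2,\dots$ take values in $[0,1]$, and suppose that $\EE[Y_j\mid Y_1,\dots,Y_{j-1}]\le q_j$ for constants $q_j$. The inequality $\e^{Y_j}\le1+2Y_j$ yields the Chernoff bound
\begin{equation}\label{eq:chernoff}
\PP\Big(\sum_j Y_j\ge 2\sum_j q_j+y\Big)\le \e^{-y}.
\end{equation}

\begin{lem}[\cite{silverman}]\label{lem:poisson}
Let $\xi_1,\xi_2,\dots$ be independent and identically distributed, and let $g_N$ be symmetric $\{0,1\}$-valued functions. If $\binom N2\EE g_N(\xi_1,\xi_2)\to m\in(0,\infty)$ and $N^3\EE[g_N(\xi_1,\xi_2)g_N(\xi_1,\xi_3)]\to0$, then $\sum_{j<k\le N}g_N(\xi_j,\xi_k)$ converges in law to a Poisson variable of mean $m$.
\end{lem}

\subsection{System model}
The agents obey
\begin{equation}\label{eq:model}
\dot r_k=\e^{i\theta_k},\qquad \dot\theta_k=u_k,\qquad |u_k|\le u_{\max},\qquad k=1,\dots,N,
\end{equation}
with measurable controls. Solutions of \eqref{eq:model} are called \emph{admissible}. Let $\mathcal C$ be a regular simple closed $C^2$ curve of length $\Gamma$, with periodic arc-length parametrization $\gamma$, tangent $\gamma'=\e^{i\mu}$ and curvature $\kappa=\mu'$. The workspace is the tube $\mathcal B_\delta=\{z:\operatorname{dist}(z,\mathcal C)<\delta\}$, where $\delta>0$ is arbitrary. We measure the distance of a pose from the curve by
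\[
E(r,\theta)=\min_\sigma\big(|r-\gamma(\sigma)|+2|\theta-\mu(\sigma)|/u_{\max}\big),
\]
with angles compared on $\mathbb S^1$.

\begin{assumption}\label{ass}
We have $u_{\max}\ge\max|\kappa|$. The initial poses $\xi_1,\dots,\xi_N$ are independent, with a common bounded density $f$ supported in $\{E\le\delta_0\}$ for some $\delta_0<\delta$. None of $\mathcal C$, $\delta$, $u_{\max}$, $f$ depends on $N$.
\end{assumption}

The initial poses in \cite{hegde} have $\theta=\mu(\sigma)$ and $|r-\gamma(\sigma)|<\delta$ for some $\sigma$, so they satisfy $E<\delta$.

Agents with equal curve-phases cannot all lie on $\mathcal C$ without colliding. For synchronization we therefore fix an arbitrary tolerance $\varepsilon>0$.

\begin{defn}
Consider an admissible motion of a set $S$ of agents that stays in $\mathcal B_\delta$ for all $t\ge0$. Its \emph{clearance} is the infimum of $|r_j(t)-r_k(t)|$ over $t\ge0$ and distinct $j,k\in S$.
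\begin{enumerate}
\item[i)] It \emph{synchronizes} $S$ at time $T$ if $r_k(t)=\gamma(t-T)+e_k$ for $t\ge T$, with constant offsets $|e_k|\le\varepsilon$.
\item[ii)] It \emph{balances} $S$ at time $T$ if $r_k(t)=\gamma(t-T+\sigma_k)$ for $t\ge T$, with the $\sigma_k$, $k\in S$, equally spaced modulo $\Gamma$.
\end{enumerate}
\end{defn}

Let $\rho_N^{s}$ and $\rho_N^{b}$ be the suprema of the clearance over all motions that synchronize, respectively balance, the whole fleet. Let $D_N^{s}(\rho)$ and $D_N^{b}(\rho)$ be the least numbers of agents that must be withdrawn at time zero so that the rest can be synchronized, respectively balanced, with clearance at least $\rho$.

For comparison, let $\rho_{jk}$ be the largest value of $\inf_{t\ge0}|r_j(t)-r_k(t)|$ over all admissible motions of agents $j$ and $k$ alone, with no tube and no formation. It is attained, by the Arzel\`a--Ascoli theorem. Clearly $\rho_N^s,\rho_N^b\le\min_{j<k}\rho_{jk}$.

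\subsection{Main result}
Define the positive constant
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{2\sqrt2}{3\sqrt{u_{\max}}}\int_{\mathbb C}\int_{\mathbb S^1}\int_{\mathbb S^1} f(r,\theta)f(r,\theta')\,|\e^{i\theta}-\e^{i\theta'}|^{1/2}\,d\theta\,d\theta'\,dr .
\end{equation}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, the following hold as $N\to\infty$.
\begin{enumerate}
\item[i)] With probability tending to one, $\rho_N^s=\rho_N^b=\min_{j<k}\rho_{jk}$. For every $x>0$,
\[
\PP\big(N^{4/3}\rho_N^s\ge x\big)\to\exp(-\Lambda x^{3/2}).
\]
\item[ii)] Let $\rho=\rho(N)$ satisfy $N^{4/3}\rho\to\infty$. If $\rho\le N^{-2/3-\nu}$ for a fixed $\nu>0$, then
\[
\frac{D_N^s(\rho)}{\Lambda N^2\rho^{3/2}}\to1\quad\text{in probability}.
\]
In particular, only a vanishing fraction of the fleet must be withdrawn. There is a constant $c>0$ such that the same limit holds for $D_N^b(\rho)$ if $\rho\le c/N$.
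\item[iii)] For every $x>0$ there is $c_x>0$ such that $\rho\ge xN^{-2/3}$ implies $D_N^s(\rho)\ge c_xN$ with probability tending to one. Moreover, $D_N^b(\rho)\ge N-1-\Gamma/\rho$ always.
\end{enumerate}
In i) and ii), the formations can be completed at a time $T$ that does not depend on $N$.
\end{thm}

By rescaling length and time, we take $u_{\max}=1$ in all proofs. The letter $C$ denotes constants that may depend on $\mathcal C,\delta,\delta_0,\varepsilon,f,\nu$, but not on $N$ or $\rho$.

\section{Curvature Control and Two-Agent Encounters}\label{sec:steer}

\subsection{Routes to the curve}
Even when $\max|\kappa|=1$, a single agent can reach the curve with some steering in reserve. The proof uses the heading-matched motions of \cite{hegde}, for which $u=\kappa(1+\zeta)$. Below, $1+\zeta=1/(1+w)$.

\begin{lem}\label{lem:route}
For $0<\delta_1<\delta_2$ there are $\eta_0\in(0,1)$ and $l_0$ with the following property. Given a pose with $E\le\delta_1$, a parameter $\sigma_1$ and a length $l\ge l_0$, some path of length $l$ and curvature at most $1-\eta_0$ joins this pose to $(\gamma(\sigma_1),\mu(\sigma_1))$ within distance $\delta_2$ of $\mathcal C$.
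\end{lem}

\begin{proof}
Let $\sigma_0$ attain the minimum in $E$. An arc of curvature $1/2$ and length at most $2\pi$ brings the heading to $\mu(\sigma_0)$ and stays within $\delta_1$ of $\gamma(\sigma_0)$. Continue along $\gamma(\sigma)+e(\sigma)$, where $e'=w(\sigma)\gamma'$ and $w>0$. This path has heading $\mu(\sigma)$, length element $(1+w)d\sigma$ and curvature $|\kappa|/(1+w)$.

Fix $w_0\in(0,1)$ with $\delta_1+3w_0\Gamma\le\delta_2$. Use $w=w_0$ until $\sigma$ first equals $\sigma_1$ modulo $\Gamma$. The offset $e_*$ at that point satisfies $|e_*|\le\delta_1+w_0\Gamma$. Write the remaining length as $n\Gamma(1+w_0)+l'$, with $n$ an integer and $0\le l'<2\Gamma$. The real linear map $Mx=\int_0^\Gamma\langle x,\gamma'\rangle\gamma'\,d\sigma$ is positive definite. For $n$ laps, use
\[
w=w_0+\frac1n\Big(\frac{l'}{\Gamma}-\langle M^{-1}e_*,\gamma'\rangle\Big).
\]
Since $\int_0^\Gamma\gamma'\,d\sigma=0$, each lap changes $e$ by $-e_*/n$ and has length $\Gamma(1+w_0)+l'/n$. The final pose and the total length are therefore correct. If $l_0$ is large, then $w\in[w_0/2,2w_0]$. Hence $|e|\le\delta_2$, and the curvature is at most $1/(1+w_0/2)$.
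\end{proof}

\subsection{Reshaping a short path}
A small increase in length allows the end of a short path to be moved in any direction.

\begin{lem}\label{lem:reshape}
For $\eta\in(0,1)$ there are $\lambda,\alpha\in(0,1/2)$ with the following property. Let $H\le1/2$. Let $z$ be a path of length $l\in[H/2,H]$, initial heading $\theta$ and curvature at most $\kappa_0\le1-\eta$. For every $\Delta\in17\alpha B(\theta,H)$, there is a path $\mathcal R(z,\Delta)$ of length $l(1+\lambda H^2)$ and curvature at most $\kappa_0+\eta$. It has the initial pose and the final heading of $z$, and its endpoint is that of $z$ shifted by $\Delta$. The map $\mathcal R$ is measurable and commutes with translations of $z$.
\end{lem}

\begin{proof}
Put $p_0=\eta/20$, $\lambda=p_0^2/1000$ and $17\alpha=\lambda/32$. Parametrize $z$ by arc length. By \eqref{eq:tilt} and $H\le2l$, we have $|\Delta|\le\lambda l^2/2$ and $|\langle\Delta,z'\rangle|\le\lambda l^3/2$. With $\chi(x)=3x^2-2x^3$ and $\varphi(x)=x^2(1-x)^2$, define
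\[
z_p(s)=z(s)+\chi(s/l)\Delta+p\,l^2\varphi(s/l)\,i\e^{i\theta},\qquad |p|\le p_0 .
\]
Each $z_p$ has the required end poses. On $[0,1]$ we have $0\le\chi'\le3/2$, $|\chi''|\le6$, $|\varphi'|\le1/5$ and $|\varphi''|\le2$. Thus $|z_p'-z'|\le p_0$, and the curvature of $z_p$ is at most $(\kappa_0+8p_0)/(1-2p_0)\le\kappa_0+\eta$.

Write $z_p'=(1+x+iy)z'$. As $|x+iy|\le1/20$,
\[
1+x+y^2/3\le|z_p'|\le1+x+y^2 .
\]
The upper bound shows that $z_0$ has length at most $l+\lambda l^3$. Now average the lower bound over $p=\pm p_0$. The terms linear in $p$ cancel. Since $\langle\e^{i\theta},z'\rangle^2\ge3/4$ and $\int_0^1\varphi'^2=2/105$, one of these two paths has length at least
\[
l+(p_0^2/210-\lambda/2)\,l^3\ge l+4\lambda l^3 .
\]
The required length lies in $[l+\lambda l^3,\,l+4\lambda l^3]$, so it is attained by continuity. Choose the smallest $p$ that attains it.
\end{proof}

\subsection{Two-agent encounters}
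For two initial poses, put $v=\e^{i\theta_j}-\e^{i\theta_k}$ and $\beta_{jk}=\beta=|v|$, which is positive almost surely. Define $a,b\in\mathbb R$ and $G_{jk}$ by
\[
r_j-r_k=(-a+ib)\,v/\beta,\qquad G_{jk}=|b|+a^2 .
\]
In straight flight, the closest approach occurs at time $a/\beta$, at distance $|b|$. All these quantities are symmetric in $j$ and $k$.

\begin{lem}\label{lem:pair}
The following hold.
\begin{enumerate}
\item[i)] If admissible motions bring $j$ and $k$ within distance $\rho\le1$ by time $\tau\le1$, then $G_{jk}\le3\rho+7\tau^2(\beta_{jk}+\tau)$.
\item[ii)] $\PP(G_{jk}\le y,\ \beta_{jk}\le\beta_0\mid\xi_k)\le C\beta_0y^{3/2}$ for all $y,\beta_0>0$.
\item[iii)] $\PP(\rho_{jk}<y\mid\xi_k)\le Cy^{3/2}$ for $y\le1$, and $\PP(\rho_{jk}<y)=(2\Lambda+o(1))y^{3/2}$ as $y\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
The lateral directions $i\e^{i\theta_j}$ and $i\e^{i\theta_k}$ have components of modulus $\beta/2$ along $iv/\beta$. By the unit-speed form of \eqref{eq:straight}, every pair of admissible motions satisfies
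\begin{equation}\label{eq:relative}
r_j(t)-r_k(t)=\big[(\beta t-a+e_1)+i(b+e_2)\big]\frac v\beta,\qquad |e_1|\le t^2,\quad |e_2|\le\frac{\beta t^2}{2}+\frac{t^3}{3}.
\end{equation}

i) By \eqref{eq:relative}, $|b|\le\rho+\tau^2(\beta+\tau)$ and $|a|\le\rho+\tau(\beta+\tau)$. Square the second inequality and use $\beta+\tau\le3$.

ii) For fixed headings, the set of relative positions with $G_{jk}\le y$ has area $\frac83y^{3/2}$. The headings with $\beta\le\beta_0$ have measure at most $\pi\beta_0$, and $f$ is bounded.

iii) If $a\le0$, straight flight shows that $\rho_{jk}=\sqrt{a^2+b^2}$. If $a>0$, let both agents turn at full rate, to the left if $b\ge0$ and to the right otherwise. Their relative position then moves on a circle of radius $\beta$, whose center is at distance $\sqrt{a^2+(\beta+|b|)^2}$ from the origin. In both cases, $\rho_{jk}<y$ implies
\begin{equation}\label{eq:outer}
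|b|<y,\qquad -y<a<\sqrt{2\beta(y-|b|)}+y .
\end{equation}
This region has area $\frac43\sqrt{2\beta}\,y^{3/2}+4y^2$, which proves the first claim.

Conversely, let $y$ be small, and suppose that $\beta\ge y^{1/4}$, $a\ge0$ and $|b|+a^2/(2\beta)\le y$. Then $t_*=a/\beta$ satisfies $t_*/\beta\le\sqrt2\,y^{1/8}$. The real part of the bracket in \eqref{eq:relative} is nonpositive at time $0$ and nonnegative at time $t_*(1+4t_*/\beta)$. It vanishes in between, whatever the controls, so
\[
\rho_{jk}\le|b|+(1+Cy^{1/8})\,a^2/(2\beta).
\]
Together with \eqref{eq:outer}, this shows that for fixed distinct headings the relative positions with $\rho_{jk}<y$ form a set of area $(\frac43\sqrt{2\beta}+o(1))y^{3/2}$, which shrinks to the origin. The joint density of the two headings and the relative position $x$ is $\int f(r+x,\theta_j)f(r,\theta_k)\,dr$. It is bounded, and continuous in $x$ by continuity of translation in $L^2$. Dominated convergence gives the second claim.
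\end{proof}

\section{Control Design}\label{sec:design}

\subsection{Random shifts}
The first lemma bounds the chance that a randomly shifted path passes near a given one.

\begin{lem}\label{lem:shift}
Let $W$ be a time interval of length $H\le1/2$, and let $r_j$ be admissible on $W$. Let $z$ have initial heading $\theta$, turn rate at most $1$ and speed in $[1-H^2,1]$. Put $\beta=|\e^{i\theta_j}-\e^{i\theta}|$, evaluated at the start of $W$. If $X$ is uniform on $\alpha B(\theta,H)$, with $0<\alpha\le1$, then
\[
\PP\big(r_j(t)-z(t)-X\in Q(\theta;d_1,d_2)\text{ for some }t\in W\big)\le\frac{C}{\alpha^2}\Big(\frac{d_1}{H^2(\beta+H)}+\frac{d_2}{H^2}\Big).
\]
\end{lem}

\begin{proof}
Take $\theta=0$, and write $B=B(0,H)$ and $r_j-z=g_1+ig_2$. On $W$,
\[
1-\Re\dot r_j=\tfrac12|\dot r_j-1|^2,\qquad \big||\dot r_j-1|-\beta\big|\le H,\qquad 0\le1-\Re\dot z\le\tfrac32H^2,\qquad|\dot g_2|\le\beta+2H .
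\]

Suppose that $\beta\ge4H$. Then $\dot g_1\le-3\beta^2/16$ and $|\dot g_2|\le3\beta/2$. For fixed $\Re X$, the times with $|g_1-\Re X|\le d_1$ form an interval of length at most $32d_1/(3\beta^2)$. The offending values of $\Im X$ therefore lie in an interval of length $16d_1/\beta+2d_2$. Divide by $2\alpha H^2$.

Suppose that $\beta<4H$. Then $|\dot g_1|\le13H^2$ and $|\dot g_2|\le6H$. We may assume that $\omega=d_1/H^3+d_2/H^2$ is at most $1$. Cut $W$ into at most $2/\omega$ pieces of length at most $\omega H$. For each piece, the offending $X$ lie in a translate of $14\omega B$. Their total area is at most $392\,\omega|B|$. Divide by $\alpha^2|B|$.
\end{proof}

The second lemma chooses a sequence of shifts that avoids all offending values and is still spread out. It is an elementary version, for a chain, of the distributional form of the local lemma \cite{hss}.

\begin{lem}\label{lem:chain}
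Let $(\Omega_m,\pi_m)$ be a finite sequence of probability spaces, and let $F_m\subset\Omega_m\times\Omega_{m+1}$ have product measure at most $1/16$. There is a random sequence $(X_m)$ such that, for every $m$, the pair $(X_m,X_{m+1})$ lies outside $F_m$ and has law at most $4\,\pi_m\otimes\pi_{m+1}$.
\end{lem}

\begin{proof}
For even $m$, put
\[
g_m(x)=\pi_{m-1}\{y:(y,x)\in F_{m-1}\}+\pi_{m+1}\{y:(x,y)\in F_m\},
\]
omitting terms that do not exist. Its mean is at most $1/8$, so $\{g_m\le1/4\}$ has measure at least $1/2$. Draw the even terms independently, each from $\pi_m$ conditioned on this set. For odd $m$, the two neighbors then exclude a set of measure at most $1/2$. Draw $X_m$ from $\pi_m$ conditioned on its complement. Each conditioning multiplies a density by at most $2$.
\end{proof}

\subsection{Motion of the fleet}
Fix $\nu\in(0,1/3)$. Let $N^{-2}\le\rho\le N^{-2/3-\nu}$ and $K=\lfloor N^{\nu/40}\rfloor$, so that
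\begin{equation}\label{eq:K}
NK^{40}\rho^{3/2}\le1,\qquad K^{20}\sqrt\rho\le N^{-1/3}.
\end{equation}
A pair $\{j,k\}$ is \emph{close} if $G_{jk}\le K^4\rho$. Both members of a close pair are \emph{exceptional} if $\beta_{jk}<K^{-7}$, or if a third agent $l$ has $\min(G_{jl},G_{kl})\le K^{22}\rho$.

\begin{thm}\label{thm:design}
Under Assumption~\ref{ass}, and with $\rho$ and $K$ as above, there are constants $T$ and $c>0$ such that the following hold.
\begin{enumerate}
\item[i)] The expected number of exceptional agents is at most $CN^2\rho^{3/2}/K$.
\item[ii)] With probability tending to one, the initial poses have this property. Let $\rho'\le\rho$, and let $S$ be any set of nonexceptional agents with $\rho_{jk}\ge\rho'$ for all distinct $j,k\in S$. Then $S$ can be synchronized at time $T$ with clearance at least $\rho'$.
\item[iii)] If $\rho\le c/N$, then ii) also holds for balancing.
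\end{enumerate}
\end{thm}

\begin{proof}
Throughout, $N$ is large.

\smallskip
i) Apply Lemma~\ref{lem:pair} ii), conditioning on the shared agent when two pairs are involved. The expectation is at most $CN^2K^6\rho^{3/2}(K^{-7}+NK^{33}\rho^{3/2})$. Now use \eqref{eq:K}.

\smallskip
ii) \emph{Step 1: The opening maneuver.} Call two agents of $S$ \emph{partners} if they form a close pair. Since none is exceptional, an agent has at most one partner. Let $T_k$ be the power of two in $[K^{10}\sqrt\rho,2K^{10}\sqrt\rho)$ if $k$ has a partner, and in $[\sqrt\rho,2\sqrt\rho)$ otherwise. On $[0,T_k]$, partners use controls that attain $\rho_{jk}$, and the other agents fly straight.

Whatever admissible controls follow, any two agents $j,k\in S$ stay at least $\rho'$ apart until time $2\max(T_j,T_k)$. There are three cases.
\begin{itemize}
\item If neither has a partner, an approach within $\rho$ would give $G_{jk}\le339\rho$ by Lemma~\ref{lem:pair} i). The pair would then be close.
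\item If one has a partner outside $\{j,k\}$, such an approach would give $G_{jk}\le339K^{20}\rho$. That agent would then be exceptional.
\item If they are partners, their distance is at least $\rho_{jk}$ on $[0,T_k]$. On $[T_k,2T_k]$, by \eqref{eq:relative} and \eqref{eq:K}, it is at least $K^3\sqrt\rho-K^2\sqrt\rho-16K^{20}\rho>\rho$.
\end{itemize}

\emph{Step 2: Windows and passes.} Fix $\delta_0<\delta_1<\delta_2<\delta$, and take $\eta_0,l_0$ from Lemma~\ref{lem:route}. Since $E$ grows at rate at most $3$, we have $E\le\delta_1$ during the opening maneuver. Fix an integer $T\ge2l_0+1$ and a power of two $h\le1/4$ with $12h^2<\min(\varepsilon,\delta-\delta_2)$. Put $L=\lceil80/\nu\rceil$, so that $K^{-2L}\le\rho$. Take $\lambda,\alpha$ from Lemma~\ref{lem:reshape} with $\eta=\eta_0/(L+1)$.

The \emph{windows of level $0$} are of two kinds. The \emph{early} ones are $[\tau,2\tau]$, for the powers of two $\tau\in[\sqrt\rho,h/2]$. The others partition $[h,T]$ into intervals of length $h$. For $n<L$, cutting each window of level $n$ into $K$ equal parts gives the windows of level $n+1$. Adjacent windows of the same level differ in length by a factor of at most $2$. Agent $k$ uses the windows in $[T_k,T]$.

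Give agent $k$ a route from Lemma~\ref{lem:route}, leading from its pose at time $T_k$ to $(\gamma(0),\mu(0))$. On a level-$0$ window of length $\tau$, traverse the route at speed
\[
\prod_{n=0}^L(1+\lambda\tau^2K^{-2n})^{-1}.
\]
These speeds prescribe the length of the route, which is at least $l_0$.

We modify this path in passes $n=0,\dots,L$. In pass $n$, let $z$ be the current path, and let $t_m$ be the endpoints of the level-$n$ windows. Let $\vartheta_m$ be the heading of $z$ at $t_m$, and $H_m=t_{m+1}-t_m$. At the final endpoint, use the preceding length. Choose shifts
\[
X_m\in\alpha B(\vartheta_m,H_m),\qquad\text{with }X_m=0\text{ at }t_m=T_k .
\]
By \eqref{eq:tilt}, $\Delta_m=X_{m+1}-X_m$ lies in $17\alpha B(\vartheta_m,H_m)$. On $[t_m,t_{m+1}]$, replace $z$ by $X_m+\mathcal R(z,\Delta_m)$, traversed at constant speed.

For every choice of shifts, the pieces join with continuous position and heading, and the headings $\vartheta_m$ are unchanged. The curvature never exceeds $1$. On a level-$n$ window of length $H$, the speed lies in $[1-H^2,1]$ both before and after pass $n$. After pass $L$ the speed is $1$, so the final path is admissible.

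Consider a level-$n$ window $W$ of length $H$, with initial heading $\theta$, and write $B=B(\theta,H)$. By \eqref{eq:straight}, pass $n$ moves each point $z(t)$, $t\in W$, by a vector in $5B$. All later headings on $W$ are within $H$ of $\theta$. Hence, by \eqref{eq:tilt}, pass $n+q$ moves $z(t)$ by a vector in $10K^{-2q}B$. Summing over $q\ge1$,
\begin{equation}\label{eq:later}
\text{the passes after pass $n$ together move $z(t)$ by a vector in }20K^{-2}B .
\end{equation}
In particular, the final path is within $12h^2$ of the route. It stays in $\mathcal B_\delta$ and ends at $\gamma(0)+e_k$ with heading $\mu(0)$, where $|e_k|<\min(\varepsilon,\delta)$. After time $T$, let $r_k(t)=\gamma(t-T)+e_k$. This synchronizes $S$ and keeps all distances constant. It remains to choose shifts that give the required clearance on $[0,T]$.

Call the uniform law on $\alpha B\times17\alpha B$ the \emph{reference law} of $(X_m,\Delta_m)$ on $W$. If $X_m$ and $X_{m+1}$ are independent and uniform on their rectangles, a comparison of areas shows that
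\begin{equation}\label{eq:reference}
\text{the law of $(X_m,\Delta_m)$ is at most $32\cdot17^2$ times the reference law.}
\end{equation}

\emph{Step 3: Planning one agent.} We plan the agents one at a time, in any order. Suppose that the agents before $k$ have their final paths. An earlier agent $j$ is an \emph{obstacle} on a level-$0$ window $W$ if $W$ starts at or after $2\max(T_j,T_k)$, and some admissible motions from $\xi_j,\xi_k$ come within $\rho$ by the end of $W$. By Step 1, no other earlier agent can violate the clearance with $k$ on $W$.

On a window $W$ of any level and of length $H$, define the \emph{leverage} over $j$ by
\[
A_j(W)=H^2(\beta_j+H),\qquad \beta_j=|\e^{i\theta_j}-\e^{i\theta}|,
\]
where $\theta_j$ and the current heading $\theta$ of agent $k$ are taken at the start of $W$. We maintain the invariant
\begin{equation}\label{eq:invariant}
A_j(W)\ge K^2\rho\qquad\text{for every obstacle $j$ on $W$}.
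\end{equation}
At level $0$, it is clear on windows of length $h$. On an early window, $\beta_{jk}\le\beta_j+2H$. If $j$ is the partner of $k$, this gives $A_j(W)\ge H^2\beta_{jk}/2\ge K^{13}\rho$. Otherwise Lemma~\ref{lem:pair} i) gives $K^4\rho<G_{jk}\le3\rho+112A_j(W)$. Hence
\begin{equation}\label{eq:AG}
A_j(W)\ge G_{jk}/224,
\end{equation}
and \eqref{eq:invariant} follows.

Call an obstacle \emph{urgent} on $W$ if $A_j(W)\le K^6\rho$. The current pass will dispose of the urgent obstacles. The others become the obstacles on each subwindow $W'$ of the next level. The angle parameter $\beta_j'$ on $W'$ satisfies $\beta_j\le\beta_j'+2H$, so
\[
A_j(W')\ge A_j(W)/(3K^3)\ge K^2\rho .
\]
Thus \eqref{eq:invariant} persists. At level $L$ we have $A_j(W)\le3K^{-2L}\le3\rho$, so every remaining obstacle would be urgent.

Forbid the pair $(X_m,X_{m+1})$ on $W$ if the resulting path $z$ has
\begin{equation}\label{eq:forbid}
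r_j(t)-z(t)\in Q\big(\theta;\ \rho+20K^{-2}H^3,\ \rho+20K^{-2}H^2\big)
\end{equation}
for some urgent obstacle $j$ and some $t\in W$. If the pair is not forbidden, \eqref{eq:later} shows that the final path stays at least $\rho$ from these obstacles on $W$. By \eqref{eq:reference}, Lemma~\ref{lem:shift} applied for each fixed $\Delta_m$, and \eqref{eq:invariant}, one urgent obstacle forbids a set of uniform product measure at most $CK^{-2}$.

We also need to count the obstacles that can cause \eqref{eq:forbid}. Put $\bar\beta=\min(3,K^6\rho/H^2)$. Urgent obstacles have $\beta_j+H\le\bar\beta$, so only windows with $H\le\bar\beta$ matter. A \emph{test} consists of such a window $W=[t_0,t_0+H]$ and a pose $(r,\theta)$ from a fixed $H^4$-net of $\mathcal B_\delta\times\mathbb S^1$. Since $H\ge N^{-C}$, there are at most $N^C$ tests. A planned agent $j$ \emph{hits} the test if $t_0\ge2T_j$, $|\e^{i\theta_j(t_0)}-\e^{i\theta}|\le2\bar\beta$, and
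\begin{equation}\label{eq:hit}
r_j(t)\in r+(t-t_0)\e^{i\theta}+5\,Q(\theta;H^2\bar\beta,H^2)\qquad\text{for some }t\in W .
\end{equation}
The planned paths are \emph{sparse} if no test is hit by more than $K$ of them.

Suppose that an urgent obstacle satisfies \eqref{eq:forbid} for some choice of shifts. By \eqref{eq:straight} and \eqref{eq:invariant}, it satisfies \eqref{eq:hit} with $4$ in place of $5$, for the pose of agent $k$ at $t_0$ before the pass. It therefore hits the test at the nearest net pose. If the earlier paths are sparse, the forbidden set on each window thus has measure at most $K\cdot CK^{-2}\le1/16$.

In that case, choose the shifts of each pass at random by Lemma~\ref{lem:chain}. The measures $\pi_m$ are uniform on the rectangles, except for the point mass at time $T_k$. The window adjoining that time has no obstacles. All passes succeed, and agent $k$ keeps distance at least $\rho'$ from every earlier agent. If the earlier paths are not sparse, stop the construction.

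\emph{Step 4: The paths remain sparse.} Fix the initial poses and the paths planned before an agent $j$, and suppose that these paths are sparse. Let $t$ lie in a level-$0$ window of length $\tau$ that starts at or after $2T_j$. We claim that
\begin{equation}\label{eq:density}
r_j(t)\text{ has a conditional density at most }C\tau^{-5}.
\end{equation}
Follow a nested sequence of $L+1$ windows containing $t$. Given the preceding passes, the law of $(X_m,\Delta_m)$ on each of them is at most a constant times the reference law, by Lemma~\ref{lem:chain} and \eqref{eq:reference}. Since $L$ is fixed, the law of $r_j(t)$ is at most $C$ times the law obtained by using the reference law on all these windows. In that experiment the shift $X_m$ of level $0$ merely translates the outcome, because $\mathcal R$ commutes with translations and the reference laws depend only on headings and window lengths. So $r_j(t)$ is that shift plus an independent vector. The shift is uniform on a rectangle of area $4\alpha^2\tau^5$, which proves \eqref{eq:density}.

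On an early window, $r_j(t)$ also belongs to
\[
U_j(t)=r_j(0)+t\e^{i\theta_j(0)}+B(\theta_j(0),2\tau).
\]
On the other windows $\tau=h$, and we put $U_j(t)=\mathbb C$. Since $f$ is bounded, averaging over $\xi_j$ gives, in both cases,
\begin{equation}\label{eq:average}
\PP(x\in U_j(t))\le C\tau^5\qquad\text{for every }x\in\mathbb C .
\end{equation}

Now fix a test whose window $W$ lies in this level-$0$ window. If $j$ hits it, then throughout $W$ the velocity of $j$ relative to the moving rectangle in \eqref{eq:hit} is at most $C\bar\beta^2$ along $\e^{i\theta}$ and $C\bar\beta$ across it. Hence, on a subinterval of length $H^2/\bar\beta\le H$, the agent stays in a concentric moving rectangle $R(t)$ of area $CH^4\bar\beta$. By \eqref{eq:density}, the conditional probability of a hit is at most
\[
q_j=\min\Big\{1,\ \frac{C\bar\beta}{H^2\tau^5}\int_W|R(t)\cap U_j(t)|\,dt\Big\}.
\]
This number depends only on $\xi_j$ and the test, and we define it for all $j\le N$. By \eqref{eq:average} and \eqref{eq:K},
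\[
\EE q_j\le CH^3\bar\beta^2\le C(H^2\bar\beta)^{3/2}\le CK^9\rho^{3/2}\le C/N .
\]
By \eqref{eq:chernoff}, with probability at least $1-CN^C\e^{-K/4}$ the initial poses satisfy $\sum_{j\le N}q_j\le K/4$ for every test. This probability tends to one, and the event does not depend on $S$ or $\rho'$.

Fix such initial poses and run the construction, counting no hits for agents that are never planned. By \eqref{eq:chernoff} again, some test receives more than $K$ hits with probability at most $N^C\e^{-K/2}<1$. Some run therefore plans all of $S$, which proves ii).

\smallskip
iii) Keep Step 1. In Step 2, take $L=0$, and let the routes end at equally spaced poses $(\gamma(\sigma_k),\mu(\sigma_k))$. Subdivide $[T-h,T]$ at $T-h/2,T-h/4,\dots$, until the last window has length at most $1/N$. Fix the shift at time $T$ to be zero. Every choice of shifts then gives an admissible motion that balances $S$.

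There is $c_0\in(0,1]$ such that points of $\mathcal C$ at arc distance $d$ are at least $c_0d$ apart. Take $c\le c_0\Gamma/2$. The final positions of two agents have arc distance $d\ge\Gamma/N$, so $\rho\le c_0d/2$. In particular, the clearance holds after time $T$.

Forbid a pair of shifts if it brings agent $k$ within $\rho$ of any obstacle on the window. By \eqref{eq:reference} and Lemma~\ref{lem:shift}, on a window with two random shifts, obstacle $j$ forbids a set of measure at most $C\rho/A_j(W)$. We sum this bound on three kinds of windows.

On a window of length $h$, the sum is at most $CN\rho$.

On an early window, \eqref{eq:invariant} and \eqref{eq:AG} bound the sum by $C(K^{-2}+Y_k)$, where $Y_k=\sum\rho/G_{jk}$ over all $j\ne k$ with $G_{jk}>K^4\rho$. Given $\xi_k$, the contributions of the other agents to $Y_k$ are independent and lie in $[0,K^{-4}]$. By Lemma~\ref{lem:pair} ii), each has mean at most $C\rho$. Apply \eqref{eq:chernoff} to $K^4Y_k$. With probability at least $1-N\e^{-K^2}$, we have $Y_k\le CN\rho+K^{-2}$ for all $k$.

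For the windows in $[T-h,T]$, suppose that two agents are within $\rho$ at time $T-t$, and that their final positions have arc distance $d$. Then $c_0d\le\rho+2t$, so $d\le4t/c_0$. Extend the path of the trailing agent along $\mathcal C$ to the final position of the other. From time $T-t$ on, this gives a path of length $t+d$ and curvature at most $1$, whose endpoints are at most $t+\rho$ apart. Consequently
\[
t+d-(t+d)^3/6\le t+\rho,\qquad\text{and so}\qquad d\le Ct^3 .
\]
This is impossible on the last window, where $t\le1/N$. On $[T-2H,T-H]$ it leaves at most $CNH^3$ obstacles, each with $A_j(W)\ge H^3$. The sum is again at most $CN\rho$.

Thus every forbidden set has measure at most $C(N\rho+K^{-2})$, which is below $1/16$ if $c$ is small. Lemma~\ref{lem:chain} provides a safe path for each agent in turn.
\end{proof}

\begin{remark}
The passes are needed in ii) because encounters at different angles take different times to resolve. A conflict at angle $\beta$ requires a window with $H^2(\beta+H)\gg\rho$. This means $H\gg\rho^{1/2}$ for crossing traffic, but $H\gg\rho^{1/3}$ for nearly parallel traffic. When $\rho$ is near $N^{-2/3}$, a window of the second length contains too many crossing conflicts to be handled by one shift.
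\end{remark}

\section{Bounds on the Clearance and on the Withdrawn Agents}\label{sec:bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a given $\rho\to0$, form the graph whose edges are the pairs with $\rho_{jk}<\rho$. Let $Z$ be its number of edges, and $Z'$ the number of pairs of edges that share a vertex. Lemma~\ref{lem:pair} iii) gives
\begin{equation}\label{eq:moments}
\EE Z=(\Lambda+o(1))N^2\rho^{3/2},\qquad \EE Z'\le CN^3\rho^3,\qquad \operatorname{Var}Z\le\EE Z+2\EE Z' .
\end{equation}
Let $V$ be the least size of a vertex cover. The withdrawn agents must cover every edge, and deleting at most $Z'$ edges leaves a matching. Therefore
\begin{equation}\label{eq:cover}
\min\{D_N^s(\rho),D_N^b(\rho)\}\ge V\ge Z-Z' .
\end{equation}

i) Take $\rho=xN^{-4/3}$ and write $\rho_*=\min_{j<k}\rho_{jk}$. Lemmas~\ref{lem:poisson} and \ref{lem:pair} give
\[
\PP(\rho_*\ge\rho)=\PP(Z=0)\to\exp(-\Lambda x^{3/2}).
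\]
Apply Theorem~\ref{thm:design} with $\nu=1/6$. With probability tending to one, there is no exceptional agent and the properties in its parts ii) and iii) hold. If also $\rho_*<\rho$, take $S=\{1,\dots,N\}$ and $\rho'=\rho_*$. This gives $\rho_N^s=\rho_N^b=\rho_*$. The lower limit of the probability of this equality is thus at least $1-\exp(-\Lambda x^{3/2})$. Let $x\to\infty$.

ii) We may decrease $\nu$ so that $\nu<1/3$, and for balancing we take $\nu=1/6$. Here $\EE Z\to\infty$ and $\EE Z'/\EE Z\le CN\rho^{3/2}\to0$. By \eqref{eq:moments}, $Z/\EE Z\to1$ and $Z'/\EE Z\to0$ in probability. The lower bound follows from \eqref{eq:cover}.

For the upper bound, withdraw one endpoint of each edge, together with all exceptional agents. By Theorem~\ref{thm:design} i), the latter number $o(\EE Z)$ in probability. Parts ii) and iii) of that theorem apply to the remaining agents with $\rho'=\rho$.

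iii) Since $V$ is nondecreasing in $\rho$, we may take $\rho=xN^{-2/3}$ with $x$ small. Then \eqref{eq:moments} and \eqref{eq:cover} give, for large $N$,
\[
\EE V\ge\big(\Lambda x^{3/2}-Cx^3-o(1)\big)N\ge\tfrac12\Lambda x^{3/2}N .
\]
Changing one initial pose changes $V$ by at most one, so $\operatorname{Var}V\le N$ by the Efron--Stein inequality. Hence $V\ge\frac14\Lambda x^{3/2}N$ with probability tending to one. Finally, among $n\ge2$ agents on $\mathcal C$, some two are within distance $\Gamma/n$. This gives the bound on $D_N^b$.
\end{proof}

\begin{remark}
The bound \eqref{eq:cover} uses neither the tube nor the formation. The statements of Theorem~\ref{thm:main} about $\rho_N^s$ and $D_N^s$ therefore hold equally when the only task is to avoid collisions forever in the open plane.
\end{remark}

\section{An Example}\label{sec:example}

Let the initial positions be uniform on a bounded region of area $\mathcal A$, and let the headings be independent and uniform. Suppose that $u_{\max}\ge\max|\kappa|$. Assumption~\ref{ass} holds once $\delta$ exceeds the largest distance from a point of the region to $\mathcal C$ by more than $2\pi/u_{\max}$. The mean of $|1-\e^{i\theta}|^{1/2}$ is approximately $1.0787$, so \eqref{eq:Lambda} gives
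\[
\Lambda\approx\frac{1.017}{\mathcal A\sqrt{u_{\max}}}.
\]
The curve does not enter this constant. The median of the optimal clearance is asymptotic to $(\ln2/\Lambda)^{2/3}N^{-4/3}$.

Now require the clearance $\rho=N^{-3/4}$. In straight flight, an agent in the interior of the region would meet on the order of $N^{1/4}$ conflicts per unit time. The typical distance between neighbors, of order $N^{-1/2}$, is also far below the distance of order $N^{-3/8}$ that two head-on agents need in order to pass. Nevertheless, it is necessary and sufficient to withdraw $(\Lambda+o(1))N^{7/8}$ agents. All the others can be synchronized inside the tube without any loss of separation.

\section{Conclusion and Open Questions}\label{sec:conclusion}

For large fleets whose initial poses satisfy Assumption~\ref{ass}, the limit on collision-free formation is set, to leading order, by the pairs that are already unable to avoid each other at time zero. This holds for $\rho\le N^{-2/3-\nu}$ in synchronization and for $\rho\le c/N$ in balancing. Speed control, separate altitudes and turn rates above the curvature of the curve are not needed to attain it.

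Three questions remain. First, the proof does not cover all clearances with $N\rho^{3/2}\to0$, since it needs a fixed margin $\nu$ in the exponent. Second, the best constant $c$ for balancing is not determined. Third, the construction uses the initial poses of the whole fleet and the plans of the earlier agents, and its estimates take effect only for very large $N$. It is open whether a distributed feedback law can attain the same exponents.

\begin{thebibliography}{99}

\bibitem{paley} D. A. Paley, N. E. Leonard, and R. Sepulchre, ``Stabilization of symmetric formations to motion around convex loops,'' \emph{Systems \& Control Letters}, vol. 57, 2008.

\bibitem{jain} A. Jain and D. Ghose, ``Trajectory-constrained collective circular motion with different phase arrangements,'' \emph{IEEE Trans. Automatic Control}, vol. 65, 2020.

\bibitem{hegde} A. Hegde and A. Jain, ``Synchronization and balancing around simple closed polar curves with bounded trajectories and control saturation,'' arXiv:2110.07248, 2021.

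\bibitem{cap} M. \v{C}\'ap, P. Nov\'ak, A. Kleiner, and M. Seleck\'y, ``Prioritized planning algorithms for trajectory coordination of multiple mobile robots,'' arXiv:1409.2399, 2014.

\bibitem{demaine} E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, ``Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch,'' arXiv:1801.01689, 2018.

\bibitem{sharma} V. Sharma, M. Savchenko, E. Frazzoli, and P. G. Voulgaris, ``Transfer time complexity of conflict-free vehicle routing with no communications,'' \emph{Int. J. Robotics Research}, vol. 26, 2007.

\bibitem{pallottino} L. Pallottino, V. G. Scordio, A. Bicchi, and E. Frazzoli, ``Decentralized cooperative policy for conflict resolution in multivehicle systems,'' \emph{IEEE Trans. Robotics}, vol. 23, 2007.

\bibitem{squires} E. Squires, P. Pierpaoli, R. Konda, S. Coogan, and M. Egerstedt, ``Composition of safety constraints for fixed-wing collision avoidance amidst limited communications,'' arXiv:1906.03771, 2019.

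\bibitem{feurgard} M. Feurgard, G. Hattenberger, N. Durand, and S. Lacroix, ``Safe and wind-aware synchronous path planning for a fleet of fixed-wing constant speed aircraft,'' arXiv:2603.21789, 2026.

\bibitem{xiao} Z. Xiao, T. Teng, W. Yao, H. Zhang, X. Wang, and Y. Wang, ``Distributed safe cooperative vector field for trajectory curvature constrained multi-robot systems,'' arXiv:2609.15266, 2026.

\bibitem{alexander} B. Alexander, ``Aircraft density and midair collision,'' \emph{Proc. IEEE}, vol. 58, 1970.

\bibitem{karaman} S. Karaman and E. Frazzoli, ``High-speed flight in an ergodic forest,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 2012.

\bibitem{erdmann} M. Erdmann and T. Lozano-P\'erez, ``On multiple moving objects,'' \emph{Algorithmica}, vol. 2, 1987.

\bibitem{lmr} F. T. Leighton, B. M. Maggs, and S. B. Rao, ``Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps,'' \emph{Combinatorica}, vol. 14, 1994.

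\bibitem{savla} K. Savla, E. Frazzoli, and F. Bullo, ``Traveling salesperson problems for the Dubins vehicle,'' \emph{IEEE Trans. Automatic Control}, vol. 53, 2008.

\bibitem{penrose} M. D. Penrose, ``The longest edge of the random minimal spanning tree,'' \emph{Annals of Applied Probability}, vol. 7, 1997.

\bibitem{silverman} B. Silverman and T. Brown, ``Short distances, flat triangles and Poisson limits,'' \emph{J. Applied Probability}, vol. 15, 1978.

\bibitem{hss} B. Haeupler, B. Saha, and A. Srinivasan, ``New constructive aspects of the Lov\'asz local lemma,'' \emph{J. ACM}, vol. 58, 2011.

\end{thebibliography}

\end{document}
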